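# Stability of Higher Order Consensus Systems with Partial Absolute Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m^{th}$ order consensus with static positive gains on connected, undirected networks. Neighbors compare all $m$ states, but the leaders have absolute measurements of only some of them. We prove that absolute position alone can stabilize some network if and only if $m\le 3$. For position and velocity, weighted equally by each leader, the condition is $m\le 4$. At third order, one position-only leader with a large weight suffices whenever a spectral quantity of that leader exceeds $3$, and this constant is sharp. In a uniformly weighted complete graph, identical position-only leaders can stabilize a third order system if and only if they are fewer than a quarter of the nodes. Finally, at any order and on any network with at least two nodes, $\lceil (m+1)/3\rceil$ scalar absolute measurements suffice, provided that their placement, their weights and the gains are suitably chosen.

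## I. Introduction

In higher order consensus, each vehicle in a formation compares its position, velocity, acceleration, and possibly further derivatives with those of its neighbors [2]. Relative measurements cannot tell where the formation as a whole is, so some vehicles, the *leaders*, must also use absolute information. Mackin and Patterson [1] derived stability conditions and the coherence of such systems for orders two, three, and four. They also showed that leaders can be selected by submodular optimization.

In that model, a leader measures every one of its $m$ states absolutely. The hardware that motivates the model, such as a GPS receiver, mainly supplies position and velocity. We therefore ask whether the same control law still works when the unavailable absolute terms are left out.

For a single vehicle it does not, because the characteristic polynomial then has a zero coefficient. The same happens when all vehicles use identical absolute feedback. When the vehicles differ, however, the absolute feedback couples the average motion to the relative motions, and the relative feedback can make up for some missing measurements.

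We show that position-only leaders can stabilize systems of order up to three. From order four on they cannot, for any undirected network, any leaders, and any positive gains. Adding velocity with the same weight as position raises the limit to exactly four. At third order we give a sharp sufficient condition on the network, which covers long paths and rings, and we show that adding leaders can destroy stability. For general $m$, roughly every third state is enough if the sensors are divided between two nodes. We prove a matching converse for sensor patterns whose spacings have a common divisor, and we show that this converse fails for general patterns.

*Related work.* The closest work is [1], where leaders measure all states. There, as in the leaderless analysis of [3], the system decouples along the eigenvectors of one matrix. With partial absolute information the coefficient matrices need not commute, and this reduction is unavailable.

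Bamieh et al. [4] compare absolute and relative feedback in second order systems in which all vehicles use the same law. Tegling et al. [5] prove that fixed gains cannot keep higher order consensus stable as the algebraic connectivity tends to zero, and they discuss absolute feedback as a remedy. Our instability results hold at every network size, even when the gains are tuned to the network.

Missing states can be reconstructed by adding observers [6], whereas we keep the static law of [1]. Stability of second order networks with singular damping is well studied [7], and our second order building block uses the standard argument for it. That differences between nodes can improve stability is also known in other settings [8]. To our knowledge, the thresholds proved here are new.

Section II gives the model. Section III treats leaders with position or velocity information, and Section IV treats general sensor patterns. Section V gives examples and Section VI concludes. Two lemmas are proved in the appendix.

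## II. System Model

The network is a connected, undirected graph on $n$ nodes with positive edge weights $w_{ik}$. Its Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $\mathbf L^\dagger$. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_v$ for a standard basis vector, $\mathbf E_v=\mathbf e_v\mathbf e_v^T$, and $\mathrm i=\sqrt{-1}$.

Node $i$ has scalar states $x^i_1,\dots,x^i_m$. They obey $\dot x^i_j=x^i_{j+1}$ for $j<m$, and

$$
\dot x^i_m=-\sum_{j=1}^m a_j\Big(\sum_{k\in\mathcal N_i}w_{ik}(x^i_j-x^k_j)+\kappa_{ij}x^i_j\Big)+\mu_i .
$$

Here $\mathcal N_i$ is the set of neighbors of $i$, and the $\mu_i$ are independent white noises. **The gains $a_j$ are positive throughout.** The weight $\kappa_{ij}\ge0$ is positive when node $i$ measures its $j^{th}$ state absolutely. Let $\mathbf D_j=\mathrm{diag}(\kappa_{1j},\dots,\kappa_{nj})$. The model of [1] is the case $\mathbf D_1=\dots=\mathbf D_m$.

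The *measured set* is $J=\{j:\mathbf D_j\neq\mathbf 0\}$. With $q(s)=\sum_{j=1}^m a_js^{j-1}$, the eigenvalues of the system are the $nm$ zeros of $\det\mathbf P(s)$, where

$$
\mathbf P(s)=s^m\mathbf I+q(s)\mathbf L+\sum_{j\in J}a_js^{j-1}\mathbf D_j. \tag{1}
$$

A polynomial is *Hurwitz* if all its zeros have negative real part, and the system is *stable* if $\det\mathbf P$ is Hurwitz. The coherence is the total steady-state variance of the positions $x_1^i$. The system is controllable from the noise and observable from the positions, so the coherence is finite exactly when the system is stable.

We call $J$ *feasible* for order $m$ if some network, some weights with measured set $J$, and some gains give a stable system. Feasibility requires $1\in J$, since otherwise $\mathbf P(0)=a_1\mathbf L$ is singular. For $J=\{1=j_1<\dots<j_p\}$, the *gaps* of $J$ are

$$
j_2-j_1,\quad\dots,\quad j_p-j_{p-1},\quad m+1-j_p .
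$$

There are $|J|$ gaps, and they sum to $m$.

If $\mathbf D_j=\kappa_j\mathbf I$ for all $j$, then $s^m+\sum_{j\in J}a_j\kappa_js^{j-1}$ divides $\det\mathbf P$. In that case stability requires $J=\{1,\dots,m\}$.

## III. Stability with Position and Velocity Information

We use the Routh–Hurwitz, Liénard–Chipart, and Hermite–Biehler criteria in their standard forms [9].

### A. Third Order Stability

For a node $v$ of a network with $n\ge2$, define

$$
\gamma_v=n\,\lambda_2\,\mathbf L^\dagger_{vv}.
$$

**Theorem 1.** *Let $m=3$, $J=\{1\}$, and $\mathbf D_1=\kappa\mathbf E_v$. If $\gamma_v>3$, then for every sufficiently large $\kappa$ there are gains for which the system is stable.*

We need the following lemma, which is proved in the appendix.

**Lemma 1.** *Take finitely many numbers $t_l\in(0,1/3)$ and weights $\nu_l\ge0$ with sum one. For $c>0$, let*

$$
N(s)=1+\sum_l\frac{\nu_ls^2}{t_ls^2+s+c},\qquad \Phi(\omega)=\frac{|N(\mathrm i\omega)|}{\omega^3}.
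$$

*Then $\operatorname{Im}N(\mathrm i\omega)>0$ for all $\omega>0$. Moreover, $c$ can be chosen so that $\operatorname{Re}N(\mathrm i\omega)<0$ for some $\omega>0$, and $\Phi'(\omega)<0$ at every $\omega>0$ where $\operatorname{Re}N(\mathrm i\omega)\le0$.*

*Proof of Theorem 1.* Let $\mathbf u_l$ be orthonormal eigenvectors of $\mathbf L$, and let $\eta=n\mathbf L^\dagger_{vv}$. For $l\ge2$, set

$$
t_l=\frac1{\eta\lambda_l},\qquad \nu_l=n\,\mathbf u_l(v)^2\,t_l .
$$

Then $\sum_l\nu_l=1$ and $t_l\le1/\gamma_v<1/3$. Take $c$ from Lemma 1, and set $a_3=\eta$ and $a_2=\eta c$. For $\beta>0$, let

$$
\mathbf P_0(s)=s^3\mathbf I+\eta(s^2+cs)\mathbf L+n\beta\mathbf E_v .
$$

The matrix determinant lemma gives

$$
\det\mathbf P_0(s)=s^{n-1}f(s)\prod_{l\ge2}\Big(s^2+\frac{s+c}{t_l}\Big),\qquad f(s)=s^3+\beta N(s). \tag{2}
$$

We first choose $\beta$ so that $f$ has no zero in the closed right half-plane. The function $\operatorname{Re}N(\mathrm i\omega)$ is rational, and it is positive near $0$ and near $\infty$. It is therefore negative on finitely many maximal intervals $(\omega_1,\omega_2)$. By Lemma 1 there is at least one such interval, and $\Phi(\omega_1)>\Phi(\omega_2)$ for each of them.

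Choose $1/\beta$ strictly between $\Phi(\omega_2)$ and $\Phi(\omega_1)$ for one interval, avoiding the finitely many values that $\Phi$ takes at zeros of $\operatorname{Re}N$. At any such zero,

$$
f(\mathrm i\omega)=\mathrm i\beta\omega^3\big(\Phi(\omega)-1/\beta\big)\neq0 .
$$

Hence $f$ has no imaginary zeros.

The curve $f(\mathrm i\omega)$ starts at $\beta>0$ and tends to infinity in the direction $-\mathrm i$. It lies in the open left half-plane exactly on the intervals above. During one of them, its net number of counterclockwise crossings of the negative real axis is

$$
[\Phi(\omega_1)>1/\beta]-[\Phi(\omega_2)>1/\beta],
$$

where the brackets denote indicators. This is nonnegative for every interval and equals one for the chosen interval. So $\arg f$ increases by $-\pi/2+2\pi W$, with $W\ge1$.

The function $f$ is analytic in the closed right half-plane and $f(s)\sim s^3$. By the argument principle, the same increase equals $3\pi/2-\pi Z$, where $Z$ is the number of its zeros there. Thus $Z=2-2W\le0$, and so $Z=0$.

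By (2), $\det\mathbf P_0$ has $2n+1$ zeros in the open left half-plane and $n-1$ zeros at the origin. Now let $a_1=\varepsilon=n\beta/\kappa$, so that $\mathbf P=\mathbf P_0+\varepsilon\mathbf L$. For small $\varepsilon$, the first $2n+1$ zeros stay in the left half-plane. Also,

$$
\varepsilon^{1-n}\det\mathbf P(\varepsilon\sigma)\to n\beta\,(1+\eta c\sigma)^{n-1}\det\mathbf L_{-v},
$$

where $\mathbf L_{-v}$ is the positive definite matrix obtained by deleting row and column $v$. The other $n-1$ zeros are therefore $-\varepsilon/(\eta c)+o(\varepsilon)$, and the system is stable. ∎

For complete graphs we can treat any number of identical leaders. Rescaling the gains and the weights $\kappa_{ij}$, we may take all edge weights equal to $1/n$, so that $\mathbf L=\mathbf I-\mathbf 1\mathbf 1^T/n$. Suppose that $k$ nodes, with $1\le k<n$, share the absolute feedback $r(s)=\sum_ja_j\kappa_{ij}s^{j-1}$, and that the others have none. The matrix determinant lemma gives

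$$
\begin{aligned}
\det\mathbf P&=(s^m+q)^{n-k-1}(s^m+q+r)^{k-1}\chi,\\
\chi&=s^m(s^m+q)+r\,(s^m+kq/n).
\end{aligned} \tag{3}
$$

**Theorem 2.** *Let $m=3$ and $J=\{1\}$. Let the graph be complete with equal edge weights, and let $k\ge1$ leaders use a common weight $\kappa$. There exist $\kappa$ and gains for which the system is stable if and only if $n>4k$.*

*Proof.* The case $k=n$ is unstable by Section II. Let $k<n$ and $b=n/k$. By rescaling time we may assume that $r=a_1\kappa=b$. Then

$$
\chi(s)=s^6+a_3s^5+a_2s^4+(a_1+b)s^3+a_3s^2+a_2s+a_1 .
$$

Suppose that $\chi$ is Hurwitz. By the Hermite–Biehler theorem, $u^3-a_2u^2+a_3u-a_1$ has roots $0<e_1<e_2<e_3$, and the quadratic $o(u)=a_3u^2-(a_1+b)u+a_2$ satisfies $o(e_2)<0<o(e_3)$. Write $e_1=xe_2$ and $e_3=ye_2$, so that

$$
a_2=e_2(1+x+y),\qquad a_3=e_2^2(x+y+xy),\qquad a_1=e_2^3xy .
$$

The inequality $o(e_3)/e_3>o(e_2)/e_2$ is equivalent to $a_3e_2e_3>a_2$. Since $x+y+xy\le(x+y)(1+x)$, it implies

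$$
e_2^3(x+y)>\frac{1+x+y}{y(1+x)}=\frac1y+\frac1{1+x}.
$$

The inequality $o(e_2)<0$ now gives

$$
b>1+(x+y)(1+e_2^3)>\Big(y+\frac1y\Big)+\Big(1+x+\frac1{1+x}\Big)\ge4 .
$$

Conversely, let $b>4$ and $0<\delta<b-4$. Choose $a_2,a_3>0$ with $a_2a_3=b+\delta$ and $a_2^2/a_3=b-\delta$. At $a_1=0$, the quintic $\chi(s)/s$ has positive coefficients and Hurwitz determinants

$$
\begin{aligned}
\Delta_2&=a_2a_3-b=\delta>0,\\
\Delta_4&=(a_2a_3-b)(ba_3-a_2^2)-(a_3^2-a_2)^2=a_3\delta^2\Big(1-\frac4{b-\delta}\Big)>0 .
\end{aligned}
$$

It is Hurwitz by the Liénard–Chipart criterion. For small $a_1>0$, the zero of $\chi$ at the origin moves to $-a_1/a_2+o(a_1)$. The two cubics in (3) are Hurwitz because $a_2a_3>a_1+b$. Taking $\kappa=b/a_1$ gives a stable system. ∎

A complete graph with equal edge weights has $\gamma_v=n-1$. The case $n=4$ thus shows that the hypothesis $\gamma_v>3$ in Theorem 1 cannot be weakened to $\gamma_v\ge3$.

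### B. Higher Order Instability

For $0<\theta<\pi$, let $\Sigma_\theta$ be the closed sector $|\arg s|\le\theta$, including the origin. An eigenvalue in $\Sigma_\theta$ with $\theta\le\pi/2$ rules out stability. We adapt to matrices the classical method of counting the zeros in a sector through sign changes along its boundary [10].

The polynomial $\det\mathbf P$ is real and monic of degree $nm$. If it has no zero in $\Sigma_\theta$, then it has a continuous argument there that satisfies

$$
\arg\det\mathbf P(0)=0,\qquad \arg\det\mathbf P(s)=nm\arg s+o(1)\quad\text{as }|s|\to\infty. \tag{4}
$$

**Lemma 2.** *Let $\mathbf M(\tau)=\mathbf R(\tau)+\mathrm i\,y(\tau)\mathbf L$ be nonsingular on a compact interval, where $\mathbf R$ is real symmetric, $y$ is real, and both are continuous. Suppose that $y$ vanishes at both endpoints and at no more than $K-1$ interior points. If $\arg\det\mathbf M$ increases by $Kn\pi$ over the interval, then $\mathbf 1^T\mathbf R(\tau)\mathbf 1$ has at least $K$ interior zeros.*

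*Proof.* The zeros of $y$ divide the interval into at most $K$ pieces. Consider a piece on which $y\ge0$. Since $\mathbf L$ is positive semidefinite, every eigenvalue of $\mathbf M$ lies in the closed upper half-plane, and none is zero. The sum of their arguments, each taken in $[0,\pi]$, is a continuous argument of $\det\mathbf M$.

This sum increases by at most $n\pi$. Equality requires $\mathbf R$ to be positive definite at the left end of the piece and negative definite at the right end. The case $y\le0$ is the same, with arguments in $[-\pi,0]$ and the two ends exchanged.

A total increase of $Kn\pi$ therefore requires exactly $K$ pieces, with equality on each. So $\mathbf 1^T\mathbf R\mathbf 1$ changes sign inside every piece. ∎

**Theorem 3.** *Let $1\in J$, and let the integer $h\ge2$ divide every gap of $J$. The following hold for every network and all weights and gains.*

*(a) If $h\ge3$, the system has an eigenvalue in $\Sigma_{2\pi/h}$.*

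*(b) If some gap exceeds $h$, the system has an eigenvalue in $\Sigma_{\pi/h}$.*

*Proof.* Let $\theta=2\pi/h$ in case (a) and $\theta=\pi/h$ in case (b). Since $h$ divides $m$, the number $K=m\theta/\pi$ is a positive integer. Suppose that $\Sigma_\theta$ contains no eigenvalue.

On the ray $s=\rho e^{\mathrm i\theta}$, the powers $s^m$ and $s^{j-1}$, $j\in J$, are real. The matrix $\mathbf M=\mathbf P(s)/(1+\rho^m)$ extends continuously to $\rho\in[0,\infty]$, with $\mathbf M(\infty)=\pm\mathbf I$. It has the form in Lemma 2, with

$$
y(\rho)=\frac1{1+\rho^m}\sum_{k=1}^{m-1}a_{k+1}\rho^k\sin k\theta .
$$

The angles $k\theta$ lie in $(0,K\pi)$, so the coefficients have at most $K-1$ sign changes, and the first one is nonzero. By Descartes' rule, $y$ has at most $K-1$ positive zeros. By (4), $\arg\det\mathbf M$ increases by $Kn\pi$. Lemma 2 then shows that

$$
\mathbf 1^T\mathbf P(s)\mathbf 1=ns^m+\sum_{j\in J}a_js^{j-1}\operatorname{tr}\mathbf D_j
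$$

vanishes for at least $K$ positive values of $\rho$.

In case (a), every term is positive on the ray, which is a contradiction. In case (b), this real polynomial in $\rho$ has $|J|+1$ terms, and hence at most $|J|$ positive zeros. But the gaps sum to $m$, so $|J|<m/h=K$, again a contradiction. ∎

For position-only leaders we may take $h=m$. For every $m\ge3$ there is then an eigenvalue with $|\arg s|\le2\pi/m$. Such a system is never stable when $m\ge4$. When $m=3$, it always has a mode with damping ratio at most $1/2$.

When velocity is measured too, we replace the ray by a curve.

**Theorem 4.** *Let $m\ge5$, $J=\{1,2\}$, and $\mathbf D_1=\mathbf D_2$. For every network and all gains, the system has an eigenvalue in $\Sigma_{2\pi/(m-1)}$, and so it is not stable.*

For $2\pi/m<\theta<2\pi/(m-1)$, define

$$
x=m\theta-2\pi,\qquad z=2\pi-(m-1)\theta,\qquad \rho(\theta)=\frac{a_1\sin x}{a_2\sin z}. \tag{5}
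$$

Here $x,z>0$ and $x+z=\theta<\pi/2$, and $\rho$ increases from $0$ to $\infty$. The next lemma is proved in the appendix.

**Lemma 3.** *For $m\ge5$ and any $c_1,\dots,c_{m-2}>0$, the function $\sum_{k=1}^{m-2}c_k\,\rho(\theta)^{-k}\sin k\theta$ has at most one zero in this interval.*

*Proof of Theorem 4.* Suppose that the sector contains no eigenvalue. On the curve $s=\rho(\theta)e^{\mathrm i\theta}$,

$$
g:=\frac{a_1+a_2s}{s^m}=\frac{a_1e^{-\mathrm ix}+a_2\rho e^{\mathrm iz}}{\rho^m}=\frac{a_1\sin\theta}{\rho^m\sin z}>0 .
$$

With $\mathbf Q=\mathbf L+\mathbf D_1$, let

$$
\mathbf M=\frac{s^{-m}\mathbf P(s)}{1+g}=\frac1{1+g}\Big(\mathbf I+g\mathbf Q+\sum_{k=1}^{m-2}a_{m+1-k}s^{-k}\,\mathbf L\Big).
$$

This matrix tends to $\mathbf Q$ as $\rho\to0$ and to $\mathbf I$ as $\rho\to\infty$. Its imaginary part is a multiple of $\mathbf L$ which, by Lemma 3, vanishes at most once in between.

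By (4), $\arg\det\mathbf M=\arg\det\mathbf P-nm\theta$ goes from $-2n\pi$ to $0$. Lemma 2 with $K=2$ forces $\mathbf 1^T\mathbf M\mathbf 1$ to vanish somewhere. But it equals $(n+g\operatorname{tr}\mathbf D_1)/(1+g)$, which is positive. ∎

## IV. Leveraging Sensor Placement at Any Order

### A. Gaps of at Most Three

We build a stable system from one small block for each gap. The blocks are joined by the standard device of time-scale separation [11]. We call a real matrix polynomial *stable* if its leading coefficient is nonsingular and its determinant is Hurwitz.

**Lemma 4.** *Let $\mathbf B_1$ and $\mathbf B_2$ be stable $n\times n$ matrix polynomials of degrees $g$ and $h$. Suppose that the leading coefficient $\mathbf C$ of $\mathbf B_1$ equals $\mathbf B_2(0)$. Then*

$$
\mathbf B(s)=\mathbf B_1(s)+s^g\big(\mathbf B_2(\varepsilon s)-\mathbf C\big)
$$

*is stable for all small $\varepsilon>0$.*

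*Proof.* As $\varepsilon\to0$, we have $\mathbf B(s)\to\mathbf B_1(s)$ and $\varepsilon^g\mathbf B(\sigma/\varepsilon)\to\sigma^g\mathbf B_2(\sigma)$, uniformly on compact sets. By Rouché's theorem, $ng$ zeros of $\det\mathbf B$ tend to those of $\det\mathbf B_1$. Another $nh$ zeros, after multiplication by $\varepsilon$, tend to those of $\det\mathbf B_2$. This accounts for all $n(g+h)$ zeros. ∎

**Theorem 5.** *Let $1\in J$, and let every gap of $J$ be at most three. Let $u\ne v$ be nodes of the network, and if the last gap equals three, assume that $\gamma_v>3$. For every sufficiently large $\kappa$, there are matrices $\mathbf D_j\in\{\kappa\mathbf E_u,\kappa\mathbf E_v\}$, $j\in J$, and gains for which the system is stable. They can be chosen with $\mathbf D_j=\mathbf D_{j+1}$ whenever $j,j+1\in J$.*

*Proof.* Assign the largest element of $J$ to $v$. Moving down through $J$, keep the same node across a gap of one, and switch to the other node across a gap of two or three. The matrices $\mathbf Q_u=\mathbf L+\kappa\mathbf E_u$ and $\mathbf Q_v=\mathbf L+\kappa\mathbf E_v$ are positive definite.

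Attach to each $j\in J$ the matrix of its node, and attach $\mathbf I$ to $m+1$. Consider a gap of length $g$, with $\mathbf C$ attached to its lower end and $\mathbf C'$ to its upper end. We construct a stable block of degree $g$ whose coefficients, in increasing degree, are positive multiples of $\mathbf C,\mathbf L,\dots,\mathbf L,\mathbf C'$.

*1) Gap of one.* The block $\mathbf C+s\mathbf C'$ is stable, since both matrices are positive definite.

*2) Gap of two.* Take $\mathbf C+s\mathbf L+s^2\mathbf C'$. If it annihilates $\mathbf x\neq\mathbf 0$, then

$$
\mathbf x^*\mathbf C\mathbf x+s\,\mathbf x^*\mathbf L\mathbf x+s^2\,\mathbf x^*\mathbf C'\mathbf x=0 .
$$

Hence $\operatorname{Re}s<0$ unless $\mathbf x$ is a multiple of $\mathbf 1$. In that case $\mathbf C\mathbf 1$ and $\mathbf C'\mathbf 1$ would be parallel. They are not, because they are two different vectors among $\kappa\mathbf e_u$, $\kappa\mathbf e_v$, and $\mathbf 1$.

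*3) Gap of three, other than the last.* By symmetry, let $\mathbf C=\mathbf Q_u$ and $\mathbf C'=\mathbf Q_v$. Take $\mathbf Q_u+a(s+s^2)\mathbf L+s^3\mathbf Q_v$, and write $\hat q=1+as+as^2+s^3$. Expanding in the two modified diagonal entries, and using $\det\mathbf L_{-u}=\det\mathbf L_{-v}$, gives the determinant

$$
\kappa\det(\mathbf L_{-v})\,\hat q^{\,n-2}\big[\hat q\,(1+s^3)+\kappa\Omega s^3\big].
$$

Here $\Omega=\det\mathbf L_{-\{u,v\}}/\det\mathbf L_{-v}>0$ is the effective resistance between $u$ and $v$. With $y=s+1/s$, the bracket equals $s^3$ times

$$
y^3+ay^2+(a-3)y+(2+\kappa\Omega-2a).
$$

Let $\kappa\Omega>4$, and take $a$ slightly below $1+\kappa\Omega/2$. Then $a>3$ and the constant term is small and positive, so this cubic is Hurwitz. Since $\operatorname{Re}y$ and $\operatorname{Re}s$ have the same sign, the bracket is Hurwitz. So is $\hat q=(1+s)(1+(a-1)s+s^2)$.

*4) Last gap of three.* Theorem 1 supplies the block.

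Finally, join the blocks in order with Lemma 4, multiplying each by a positive constant so that the shared coefficients agree. After division by its leading scalar, the result has the form (1) with positive gains. ∎

Consequently, $\lceil(m+1)/3\rceil$ scalar absolute measurements suffice on every network with $n\ge2$. If some node has $\gamma_v>3$, then $\lceil m/3\rceil$ suffice.

### B. Exact Thresholds

**Theorem 6.** *With positive gains on connected, undirected networks, the following hold.*

*(a) The set $\{1\}$ is feasible if and only if $m\le3$.*

*(b) For $m\ge2$, the set $\{1,2\}$ is feasible with $\mathbf D_1=\mathbf D_2$ if and only if $m\le4$.*

*(c) If $1\in J$ and the gaps of $J$ have a common divisor greater than one, then $J$ is feasible if and only if every gap is at most three.*

*Proof.* Sufficiency follows from Theorem 5, applied to the complete graph on five nodes. Necessity in (b) is Theorem 4. For necessity in (c), suppose that some gap is at least four, and let $h$ be the greatest common divisor of the gaps. Theorem 3(a) applies if $h\ge4$, and Theorem 3(b) applies if $h\in\{2,3\}$. Necessity in (a) is a special case of (c). ∎

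This settles feasibility for the orders considered in [1]. For $m\le4$, a set $J$ is feasible exactly when $1\in J$ and $(m,J)\ne(4,\{1\})$. It also shows that the smallest feasible set has size $\lceil m/3\rceil$ for $m\le6$.

### C. A Feasible Gap of Four

Theorem 6 might suggest that a gap of four always prevents stability. This is false at high orders, when a leader may weight its states differently. We use a theorem of Odlyzko and Richmond [12], in the following special case: if all coefficients of a polynomial are positive, then all sufficiently high powers of it have unimodal coefficient sequences.

**Theorem 7.** *For infinitely many $m$, there is a stable system on a complete graph with a single leader and $J\subseteq\{1,\dots,m-3\}$.*

*Proof.* For $0<c<1/2$, the quadratic $g_c(s)=s^2+(1-2c)s+c$ is Hurwitz, and

$$
g_c(-1)=3c,\qquad g_c(e^{\mathrm i\pi/3})=\mathrm i\sqrt3\,(1-c).
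$$

Let $c'=\frac13(3c)^{-11}$. The quantity $3^6(1-c)^{11}(1-c')$ exceeds one at $c=1/3$ and is below one at $c=1/2$. Choose $c\in(1/3,1/2)$ at which it equals one. Then $g_c^{11}g_{c'}$ takes the value one at all three roots of $s^3+1$.

Let $\psi=(g_c^{11}g_{c'})^p$ and $m=24p$, with $p$ large enough that the coefficients of $\psi$ are unimodal. Since $s^m=1$ at those roots too,

$$
\psi(s)=s^m+(1+s^3)\,r_0(s)
$$

for a polynomial $r_0$ of degree $m-4$ with $r_0(0)>0$.

The coefficients of $r_0$ are nonnegative. To see this, fix a residue class of exponents modulo three, and let $u_k$ and $b_k$ be the successive coefficients of $\psi-s^m$ and $r_0$ in that class. Then $u_k=b_k+b_{k-1}$, so

$$
b_k=u_k-u_{k-1}+u_{k-2}-\cdots=u_{k+1}-u_{k+2}+\cdots .
$$

The sequence $(u_k)$ is nonnegative and unimodal. The first sum is therefore nonnegative up to its peak, and the second is nonnegative from there on.

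Let $q_0=(s+\varepsilon)^{m-3}(1+\varepsilon s)^2$ and $\chi_0=s^mq_0+(s^m+q_0)r_0$. As $\varepsilon\to0$,

$$
\begin{aligned}
\chi_0(s)&\to s^{m-3}\psi(s),\\
\varepsilon^{3-m}\chi_0(\varepsilon\sigma)&\to r_0(0)(1+\sigma)^{m-3},\\
\varepsilon^{2m-3}\chi_0(\sigma/\varepsilon)&\to\sigma^{2m-3}(1+\sigma)^2 .
\end{aligned}
$$

These limits place $m$, $m-3$, and $2$ zeros in the open left half-plane, on three different scales. Since $\chi_0$ has degree $2m-1$, it is Hurwitz for small $\varepsilon>0$. Fix such an $\varepsilon$.

In (3), take $k=1$, $q=nq_0$, and $r=nr_0$. The gains are positive, the weights are nonnegative, and

$$
\det\mathbf P=(s^m+nq_0)^{n-2}(s^{2m}+n\chi_0).
$$

As $n\to\infty$, each of the two factors has one real zero tending to $-\infty$, and its other zeros tend to those of $q_0$ or $\chi_0$. The system is thus stable for large $n$. ∎

## V. Examples

*Rings and paths.* With unit edge weights, any node of a ring and an end node of a path have, respectively,

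$$
\gamma_v=\frac{n^2-1}{3}\sin^2\frac\pi n,\qquad \gamma_v=\frac{2(n-1)(2n-1)}{3}\sin^2\frac{\pi}{2n}.
$$

Both increase to $\pi^2/3\approx3.29$. The first exceeds $3$ for $n\ge7$, and the second for $n\ge18$. By Theorem 1, a third order platoon of at least $18$ vehicles can be stabilized with one absolute position sensor, on its front vehicle.

*A second leader can destroy stability.* Take the complete graph on ten nodes with edge weights $1/10$. Let $m=3$ and $(a_1,a_2,a_3)=(0.2,5,3)$, and let the leaders measure position with weight $50$. The cubic $s^3+q$ in (3) is Hurwitz. With one leader,

$$
\chi=s^6+3s^5+5s^4+10.2s^3+3s^2+5s+0.2 .
$$

The first column of its Routh table is $1,\ 3,\ \frac85,\ \frac{77}{10},\ \frac{86}{231},\ \frac{4201}{8600},\ \frac15$, so the system is stable. With two leaders,

$$
\chi=s^6+3s^5+5s^4+10.2s^3+6s^2+10s+0.4,
$$

and the column begins $1,\ 3,\ \frac85,\ \frac{26}5,\ -\frac7{39}$, so the system is unstable.

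Thus every single leader gives finite coherence, and every pair gives infinite coherence. The monotonicity behind the greedy guarantee of [1] does not extend to position-only leaders.

## VI. Conclusion

With static positive gains on undirected networks, absolute position can stabilize consensus up to order three and no further. With equally weighted absolute velocity, the limit is four. At any order, about $m/3$ suitably weighted absolute measurements on two nodes are enough.

We have not characterized feasibility for every measured set. Theorem 7 shows that the size of the largest gap does not decide it, and we do not know whether $\lceil m/3\rceil$ is the minimum number of measured states for $m\ge7$. Our constructions also use large weights and gains that depend on the network. The best coherence attainable with bounded weights remains to be studied.

## VII. Appendix

### A. Proof of Lemma 1

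Write $\mathbb E$ for the average over $l$ with weights $\nu_l$, and set

$$
Y=1/\omega,\qquad X=cY^2,\qquad d=X-t,\qquad \Delta=d^2+Y^2 .
$$

Then $N(\mathrm i\omega)=1-\mathbb E[1/(d+\mathrm iY)]$. Hence

$$
U(c,Y):=\operatorname{Re}N=1-\mathbb E[d/\Delta],\qquad \operatorname{Im}N=Y\,\mathbb E[1/\Delta]>0 .
$$

In particular, $\Phi=Y^3|N|$ is smooth in $(c,Y)$. We must find $c$ such that $U$ is negative for some $Y$, and $\partial_Y\Phi>0$ wherever $U\le0$.

*1) A critical value of $c$.* At $c=3$ and $Y^2=2/9$, every $d$ lies in $(1/3,2/3)$. Then $d-d^2>Y^2$, so $d/\Delta>1$ and $U<0$.

Let $\mathcal K=\{(c,Y):0<c\le3,\ Y>0,\ U\le0\}$. At a point of $\mathcal K$, some $d$ satisfies $d\ge d^2+Y^2$. This gives $Y^2\le1/4$ and $cY^2>\min_lt_l$. Both $c$ and $Y$ are therefore bounded and bounded away from zero, and $\mathcal K$ is compact.

Let $c_0\in(0,3]$ be the infimum of those $c\in(0,3]$ for which $U(c,\cdot)$ takes a negative value. By continuity, $U(c_0,\cdot)\ge0$. At every point $(c_0,Y)\in\mathcal K$ we thus have $U=\partial_YU=0$.

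*2) The sign of $\partial_Y\Phi$ at these points.* Differentiation gives

$$
Y\partial_YN=\mathbb E\Big[\frac{(2X+\mathrm iY)(d-\mathrm iY)^2}{\Delta^2}\Big].
$$

Where $U=0$, we have $|N|=\operatorname{Im}N$ and $\partial_Y|N|=\partial_Y\operatorname{Im}N$. Taking real and imaginary parts at such a point yields

$$
Y\partial_YU=2\,\mathbb E\Big[\frac{Xd^2-tY^2}{\Delta^2}\Big],\qquad
\partial_Y\Phi=2Y^3\,\mathbb E\Big[\frac{Y^2-2td}{\Delta^2}\Big].
$$

Let $\langle\cdot\rangle$ be the average with weights proportional to $\nu_l/\Delta_l^2$, and let $\bar t=\langle t\rangle\in(0,1/3)$. The condition $\partial_YU=0$ gives

$$
\bar t\,Y^2=X\langle d^2\rangle\ge X(X-\bar t)^2. \tag{6}
$$

Suppose that $\partial_Y\Phi\le0$. Then

$$
Y^2\le2\langle td\rangle\le2\bar t\,(X-\bar t), \tag{7}
$$

and in particular $X>\bar t$. Combining (6) and (7) gives $X(X-\bar t)\le2\bar t^{\,2}$, so $X\le2\bar t<2/3$.

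On the other hand, $c_0\le3$ and (7) give $X/3\le Y^2\le X^2/2$, so $X\ge2/3$. This contradiction shows that $\partial_Y\Phi>0$ at every point $(c_0,Y)\in\mathcal K$.

*3) The choice of $c$.* By compactness, $\partial_Y\Phi>0$ at all points of $\mathcal K$ whose first coordinate is close enough to $c_0$. By the definition of $c_0$, there are values $c\le3$ arbitrarily close to $c_0$ for which $U(c,\cdot)$ takes a negative value. Any such $c$ that is close enough has both required properties. ∎

### B. Proof of Lemma 3

Let $j=\lfloor(m-1)/2\rfloor$. Throughout the interval, $k\theta\in(0,\pi)$ for $k\le j$, and $k\theta\in(\pi,2\pi)$ for $j<k\le m-2$. The function is therefore $F_+-F_-$, where $F_+$ and $F_-$ are the sums of the positive terms $c_k\rho^{-k}|\sin k\theta|$ over these two ranges.

By (5), the logarithmic derivative of the $k^{th}$ term is

$$
\ell_k=-k\,\rho'/\rho+k\cot k\theta,\qquad \rho'/\rho=m\cot x+(m-1)\cot z>0 .
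$$

The function $u\cot u$ decreases on $(0,\pi)$ and on $(\pi,2\pi)$. Hence $\ell_k$ decreases in $k$ within each range. We now show that $\ell_j>\ell_{j+1}$, using the identity $2\cot u=\cot(u/2)-\tan(u/2)$.

If $m=2j+2$, then $j\theta=\pi-z-x/2$ and $(j+1)\theta=\pi+x/2$. Therefore

$$
\ell_j-\ell_{j+1}=(2j+1)\cot z-j\cot(z+x/2)-(j+1)\tan(x/2).
$$

Since $x+z<\pi/2$, the number $\cot z$ exceeds both $\cot(z+x/2)$ and $\tan(x/2)$, so the difference is positive.

If $m=2j+1$, then $j\theta=\pi-z/2$ and $(j+1)\theta=\pi+x+z/2$. Therefore

$$
\ell_j-\ell_{j+1}=(2j+1)\cot x-(j+1)\cot(x+z/2)-j\tan(z/2),
$$

which is positive for the same reason.

Thus every term of $F_+$ has a larger logarithmic derivative than every term of $F_-$. The ratio $F_+/F_-$ is strictly increasing, and it equals one at most once. ∎
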